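\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}

\title{A direct proof for the annealed entropy of Nash equilibria\\
in Gaussian two-player games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short rigorous derivation of the annealed entropy of Nash
equilibria, first calculated by Berg and Weigt, in large bimatrix games
whose Gaussian payoff matrices have correlation $-1<\kappa\le1$. The
proof uses the Kac--Rice formula, Cram\'er's theorem and elementary
convexity. We obtain the entropy at every pair of payoffs and show that
the mean number of equilibria is dominated by those with one common
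payoff, one self-overlap and one fraction of strategies played. The
saddle-point formula of Berg and Weigt at equal payoffs follows
whenever $\kappa\ge0$ or the entropy is non-negative. In the remaining
range the symmetry it presupposes can fail. The results concern mean
numbers of equilibria, not quenched averages.
\end{abstract}

Every finite game has a Nash equilibrium (NE), a choice of strategies
from which no single player gains by departing \cite{Nash}. A large game
may have exponentially many. How much the notion predicts then depends
on whether most of them resemble one another, and games with random
payoffs are a natural place to ask this.

In a bimatrix game, players $X$ and $Y$ have $N$ pure strategies each and
payoff matrices $(a_{ij})$ and $(b_{ij})$. Their mixed strategies are
non-negative vectors, which we normalize by $\sum_ix_i=\sum_jy_j=N$. The
pair $(\bx,\by)$ is a NE with payoffs $\nu_x,\nu_y$ if
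\begin{equation}\label{NE}
 \sum_j a_{ij}y_j\le\nu_x\quad\forall i,\qquad
 \sum_i x_ib_{ij}\le\nu_y\quad\forall j,
\end{equation}
with equality wherever $x_i>0$, respectively $y_j>0$. Its self-overlaps
are $q_x=N^{-1}\sum_ix_i^2$ and $q_y=N^{-1}\sum_jy_j^2$.

Following work on zero-sum games \cite{BE}, Berg and Weigt \cite{BW}
calculated the growth rate of the mean number of NE with given payoffs,
the annealed entropy, for correlated Gaussian matrices. Their derivation
uses Fourier representations of delta functions and a complex saddle
point. A Jacobian is averaged separately from the other factors, and
equality of the two players' order parameters is inferred from the
symmetry of the integral. The method was extended to a replica
calculation in \cite{Berg} and to replicator systems in \cite{Galla}.
The closest rigorous result we know is that of McLennan and Berg
\cite{MB} for independent matrices, which rests on McLennan's general
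formula for the mean number of NE \cite{McL}. Exact formulas exist for
zero-sum and coordination games with Cauchy payoffs \cite{Roberts}.

In this Letter we prove the annealed result directly. We place the
strategies on spheres and use rotation invariance, as in \cite{McL}, and
count equilibria of a given support by the Kac--Rice formula, as is done
for ecological models in \cite{Ros}. The simplification is that, up to
polynomial factors, the correlation between the matrices acts on a
\emph{single pair} of Gaussian variables. No Fourier integrals, complex
contours or random-matrix spectra are needed. Convexity arguments then
give the symmetry and uniqueness of the maximum, which were left
unproved in \cite{BW}.

We use the ensemble of \cite{BW}. Put $A=\sqrt N(a_{ij})$ and
$B=\sqrt N(b_{ij})$. The pairs $(A_{ij},B_{ij})$ are independent, and each
consists of two standard, jointly Gaussian variables with correlation
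$\kappa$. Almost surely, every square matrix formed from a submatrix of
$A$ or $B^T$ and a column of ones is invertible. Hence at a NE both
players use the same number $k=pN$ of strategies. We describe the NE by
$p$ and
\begin{equation}\label{vars}
 s=\frac1{\sqrt{pq_x}},\qquad t=\frac1{\sqrt{pq_y}},\qquad
 u=\nu_x\,t\sqrt p,\qquad v=\nu_y\,s\sqrt p .
\end{equation}
If $\bx,\by$ are rescaled to unit Euclidean length, then
$\sum_ix_i=s\sqrt k$ and $\sum_jy_j=t\sqrt k$, so $s,t\le1$, and (\ref{NE})
reads $(A\by)_i\le u$, $(B^T\bx)_j\le v$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution
function. Put $\gamma=\kappa/(1+\kappa)$ and $\mu=-\kappa/(1-\kappa)$, both
at most $\frac12$. At $\kappa=1$ we take $\mu=-\infty$, with
$0\cdot\infty=0$. For $p,s,t\in[0,1]$ and real $u,v$ define
\begin{gather}
 m(s)=\frac1{\sqrt{2\pi e}}\ \inf_{b\in\mathbb R,\ c\ge0}\
   e^{bs+c/2}\int_0^\infty e^{-bw-cw^2/2}\,dw,\label{m}\\
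 Q=\gamma\Big(\frac{us+vt}2\Big)^2+\mu\Big(\frac{us-vt}2\Big)^2,\qquad
 W=m(s)\,m(t)\,e^{Q-(u^2+v^2)/2},\label{Q}\\
 F(p,s,t,u,v)=(1-p)\ln\frac{\Phi(u)\Phi(v)}{(1-p)^2}+p\ln\frac W{p^2}.
 \label{F}
\end{gather}
Let $\cN$ be the number of NE, and $\cN_\varepsilon(\nu_x,\nu_y)$ the number
with payoffs within $\varepsilon$ of $(\nu_x,\nu_y)$. The annealed entropy is
\[
 S_\kappa(\nu_x,\nu_y)=\lim_{\varepsilon\to0}\ \lim_{N\to\infty}\
 \frac1N\ln\E\,\cN_\varepsilon(\nu_x,\nu_y),
\]
where the inner limit may be read as either the upper or the lower one.

\begin{theorem}
Let $-1<\kappa\le1$.

\textup{(i)} For all real $\nu_x,\nu_y$,
\begin{equation}\label{spectrum}
 S_\kappa(\nu_x,\nu_y)=\sup_{0<p,s,t<1}
 F\big(p,s,t,\nu_xt\sqrt p,\nu_ys\sqrt p\,\big).
\end{equation}

\textup{(ii)} Let $\nu_x=\nu_y=\nu$. The supremum over player-symmetric
points, $s=t$, is the expression of Berg and Weigt,\footnote{The term
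$+E$ is absent from the final formula in the arXiv version of \cite{BW}.
It is present in the integral from which that formula is derived, and
in \cite{Berg,Galla}.}
\begin{equation}\label{BWf}
 2\operatorname*{extr}_{q,\hat q,R,E,p}
 \Big[\frac{q\hat q}2-\frac{\kappa R^2}2+E-\frac p2
 +\ln\Big(\Phi\Big(\frac\nu{\sqrt q}\Big)
 +\sqrt{\frac p{qc}}\ e^{-\frac{\nu^2}{2q}+\frac{b^2}{2c}}\,
 \Phi\Big(\!-\frac b{\sqrt c}\Big)\Big)\Big],
\end{equation}
where $b=E-\kappa R\nu/q$ and $c=\hat q+\kappa^2R^2/q$. The stationary
point is the one specified in \textup{(\ref{G})} below; if it has
$pq\ge2$, it is taken on the boundary $c=0$. The expression equals
$S_\kappa(\nu,\nu)$ whenever $\kappa\ge0$ or $S_\kappa(\nu,\nu)\ge0$.

\textup{(iii)} The function
\begin{equation}\label{V}
 V(u,s)=\Phi(u)+m(s)\,e^{-(1-\gamma s^2)u^2/2}
\end{equation}
has a unique maximizer $(u_*,s_*)$, its maximum $V_*$ exceeds $1$, and
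$N^{-1}\ln\E\,\cN\to2\ln V_*$. Put
\[
 p_*=1-\Phi(u_*)/V_*,\qquad q_*=1/(p_*s_*^2),\qquad \nu_*=u_*\sqrt{q_*}.
\]
Then $S_\kappa(\nu_*,\nu_*)=2\ln V_*$. For every $\varepsilon>0$, the mean
number of NE for which $(\nu_x,\nu_y,q_x,q_y,p)$ is farther than
$\varepsilon$ from $(\nu_*,\nu_*,q_*,q_*,p_*)$ is an exponentially small
fraction of $\E\,\cN$.
\end{theorem}

The condition in (ii) excludes only payoffs at which a NE exists with
exponentially small probability. We show at the end that it cannot
simply be dropped, and we treat the zero-sum endpoint $\kappa=-1$ there
as well.

\medskip
The proof of (i) starts from the Kac--Rice formula
\cite[Theorems 6.2 and 6.4]{AW}. Let $Z$ be a Gaussian field with $C^1$
paths from a Riemannian manifold to a Euclidean space of the same
dimension. Suppose each $Z(z)$ has a density $p_z$ and that almost surely
no zero is degenerate. If $Y$ is a continuous field, jointly Gaussian
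with $Z$, and $f\ge0$, then
\[
 \E\sum_{Z(z)=0}f(z,Y(z))
 =\int\E\big[f(z,Y(z))\,|\det Z'(z)|\ \big|\ Z(z)=0\big]\,p_z(0)\,dz .
\]

Fix two supports of size $k=n+1\ge2$. For the moment let $A,B$ denote the
corresponding $k\times k$ blocks, and let $\bx,\by$ be positive unit
vectors in $\mathbb R^k$. The equalities in (\ref{NE}) say that
$Z=(\Pi A\by,\Pi B^T\bx)$ vanishes, where $\Pi$ is the orthogonal
projection onto $\one^\perp$. The zeros are non-degenerate because $\Pi A$
and $\Pi B^T$ almost surely have rank $n$. The remaining inequalities
involve disjoint sets of sites outside the block. Given the block, they
hold with probability $[\Phi(u)\Phi(v)]^{N-k}$.

In orthonormal bases beginning with $\bx$ and $\by$, write
\[
 A=\begin{pmatrix}\alpha&\mathbf a^T\\ \xi&A'\end{pmatrix},\qquad
 B^T=\begin{pmatrix}\beta&\mathbf b^T\\ \zeta&B'\end{pmatrix}.
\]
By rotation invariance all entries are standard Gaussian, and the pairs
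$(\alpha,\beta)$, $(\xi,\mathbf b)$, $(\zeta,\mathbf a)$, $(A',B'^T)$ are
independent, each with entrywise correlation $\kappa$. The vector
$\bff_x=\one/(s\sqrt k)-\bx$ lies in $\bx^\perp$ and satisfies
$\Pi\bff_x=-\Pi\bx$ and $|\bff_x|^2=s^{-2}-1\le k$. Therefore
\[
 \Pi A\by=\Pi(\xi-\alpha\bff_x),\qquad
 \Pi A|_{\by^\perp}=\Pi(A'-\bff_x\mathbf a^T),
\]
and likewise for the other player. The determinant of the isomorphism
$\Pi:\bx^\perp\to\one^\perp$ cancels between the density and the Jacobian.
A zero thus means $\xi=\alpha\bff_x$ and $\zeta=\beta\bff_y$, and at a zero
\begin{equation}\label{alpha}
 (\alpha,\beta)=\sqrt k\,(us,vt).
\end{equation}
Given $(\alpha,\beta)$, the density of $(\xi,\zeta)$ at this point is
$(2\pi)^{-n}e^{(\alpha^2+\beta^2)/2-k(u^2+v^2)/2}$. The Jacobian is
$|\det(A'-\bff_x\mathbf a^T)\det(B'-\bff_y\mathbf b^T)|$.

The two determinants are dependent, but their joint law is not needed.
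Let $G$ be a standard Gaussian $n\times n$ matrix and $\Delta$ a fixed
matrix of rank at most one. Rotate so that $\Delta$ affects only the last
column. Gram--Schmidt orthogonalization gives
$\det(G+\Delta)^2=\chi_n^2\cdots\chi_2^2\,(g_0+r_0)^2$. Here the $\chi_j^2$
are independent chi-square variables, $|r_0|\le\|\Delta\|$, and $g_0$ is
standard normal and independent of all of these. A shift makes $|g_0|$
stochastically larger, and
$\E\ln\chi_j^2\ge-\ln\E\chi_j^{-2}=\ln(j-2)$ for $j\ge3$. Hence
\[
 \E\det(G+\Delta)^2\le n!\,(1+\|\Delta\|^2),\qquad
 \E\ln\det(G+\Delta)^2\ge\ln n!-O(\ln k).
\]
For two such determinants $D_1,D_2$ with any joint law,
\[
 \exp\big(\E\ln|D_1|+\E\ln|D_2|\big)\le\E|D_1D_2|
 \le\tfrac12\,\E(D_1^2+D_2^2).
\]
Under our conditioning $\E|\mathbf a|^2\le k(1+\beta^2)$ and
$\E|\mathbf b|^2\le k(1+\alpha^2)$, so the mean Jacobian is $n!$ up to
polynomial factors. By Stirling's formula, $n!\,(2\pi)^{-n}$ times the
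squared area $4\pi^k/\Gamma(k/2)^2$ of the unit sphere is of order
$\sqrt k$.

Let $\sigma_k$ be the law of $s$ for a uniform point on that sphere,
restricted to the positive orthant, so that its mass is $2^{-k}$.
Summing over supports, the mean number of NE with $(p,s,t,u,v)$ in a
Borel set $\Omega$ is
\begin{equation}\label{count}
 \sum_{k=1}^N\binom Nk^2\iint\sigma_k(ds)\,\sigma_k(dt)\
 \E_{\alpha,\beta}\Big[1_\Omega\,K\,[\Phi(u)\Phi(v)]^{N-k}\,
 e^{(\alpha^2+\beta^2)/2-k(u^2+v^2)/2}\Big].
\end{equation}
Here $u,v$ are given by (\ref{alpha}), and
$N^{-C}\le K\le N^C(1+\alpha^2+\beta^2)$ for $N\ge2$ and an absolute
constant $C$. The term $k=1$ is immediate, with $K=4$.

We now read off the exponential order of each factor. A uniform point on
the sphere is a normalized standard Gaussian vector $(w_1,\dots,w_k)$.
Cram\'er's theorem \cite{DZ} states that the empirical mean of i.i.d.\
vectors, with Laplace transform finite near the origin, obeys a large
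deviation principle whose rate is the Legendre transform of the
log-Laplace transform. Apply it to $(|w_i|,w_i^2)$. After rescaling the
integral in (\ref{m}), the event that all $w_i$ are positive, with first
two empirical moments near $s\sqrt\rho$ and $\rho$, has probability of
exponential order $[\sqrt\rho\,e^{(1-\rho)/2}m(s)]^k$. This is largest at
$\rho=1$. By contraction, $\sigma_k$ obeys a large deviation principle
with rate $-\ln m$.

The Gaussian pair $(\alpha,\beta)/\sqrt k$ has rate
$\frac12[(us)^2+(vt)^2]-Q$ at the point $(us,vt)$, and the binomial
coefficient has exponential order $[p^p(1-p)^{1-p}]^{-N}$. So on
neighbourhoods shrinking to a point with $p>0$, the exponential rate of
(\ref{count}) tends to $F$. At $p=0$ it is at most $F$, because the last
exponential in (\ref{count}) is at most $1$. Finite covers then bound the
rate on any compact set by the maximum of $F$ on that set.

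It remains to look at the boundary. By (\ref{m}), $m$ is upper
semicontinuous and log-concave. The choices $(b,c)=(0,1)$, $b\to\infty$
and $-b=c\to\infty$ give $m\le\frac12$, $m(0)=0$ and $m(1)=0$. Hence
$W\le\frac14$ and $F$ is upper semicontinuous. By (\ref{vars}), bounded
payoffs confine all five variables to a compact set. Letting
$\varepsilon\to0$, we find that $S_\kappa$ lies between the right side of
(\ref{spectrum}) and the maximum of the same function on the closed
cube. On the boundary of the cube this function is at most $-2\ln2$,
whereas along $s=t=\sqrt p\to0$ it equals $-2\ln2+p\ln(1/p)+O(p)$. So the
maximum is attained inside. The only exception is $\kappa=1$,
$\nu_x\ne\nu_y$, where $A=B$ and both sides of (\ref{spectrum}) are
$-\infty$. This proves (i).

\medskip
The rest is calculus. We need one more property of $m$:
\begin{equation}\label{g}
 g(\rho)=\ln\frac{m(\sqrt\rho)}{\sqrt\rho}\quad
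 \text{is $C^1$, concave and non-increasing on $(0,1)$.}
\end{equation}
The logarithm of the function minimized in (\ref{m}) is strictly convex
in $(b,c)$. It is stationary when the density proportional to
$e^{-bw-cw^2/2}$ on $w>0$ has first two moments $s$ and $1$. For
$s^2\le\frac12$ its minimum is at $(1/s,0)$, where the $b$-derivative
vanishes and the $c$-derivative is $\frac12-s^2\ge0$. There
$m(s)=s\sqrt{e/2\pi}$ and $g$ is constant.\footnote{The change at
$s^2=\frac12$ is the localization transition of \cite{Chatterjee}. For
large deviations of ratios of norms see \cite{KR,KPT}.}

For larger $s$, let $M_j(z)$ be the moments of the density proportional
to $e^{-zw-w^2/2}$ on $w>0$. They satisfy
\begin{equation}\label{M}
 M_1=\frac{\phi(z)}{1-\Phi(z)}-z,\qquad M_2=1-zM_1,\qquad
 M_1'=M_1^2-M_2<0 .
\end{equation}
The point $(b,c)=(z\sqrt{M_2},M_2)$ is the unique minimizer for
$s=M_1/\sqrt{M_2}$. So $z\mapsto s$ is injective, and it decreases from
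the Gaussian limit $1$ at $z=-\infty$ to the exponential limit $1/\sqrt2$
at $z=+\infty$. From $(\ln m)'=b$ and (\ref{M}) we get
$g'(s^2)=-\frac12(M_2/M_1)^2$. The ratio $M_2/M_1$ is the mean of the
density proportional to $we^{-zw-w^2/2}$, so it decreases to $0$ as $z$
increases. This proves (\ref{g}). In particular $\ln m(s)=\ln s+g(s^2)$ is
strictly concave. Taking $z=0$ shows that $m=\frac12$ at
$s_0=\sqrt{2/\pi}$.

From now on write $u,v=\bar u\pm d$ and $s,t=\bar s\pm\delta$. Jensen's
inequality and the log-concavity of $\Phi$ give
\begin{equation}\label{Jensen}
 F\le2\ln\big(\sqrt{\Phi(u)\Phi(v)}+\sqrt W\big)
 \le2\ln\big(\Phi(\bar u)+\sqrt W\big).
\end{equation}
The first inequality is an equality exactly when
$p/(1-p)=\sqrt{W/(\Phi(u)\Phi(v))}$.

\medskip
To prove (ii), take $\nu_x=\nu_y=\nu$, so that $Q=\gamma p\nu^2s^2t^2$.
First let $s=t$ and $q=1/(ps^2)$. Rescaling $w$ by $\sqrt{p/q}$ in
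(\ref{m}) turns the supremum of $F$ into
\begin{equation}\label{G}
 2\max_{\substack{0<p<1\\ q>1/p}}\ \min_{\substack{b\in\mathbb R\\ c\ge0}}
 \Big[\frac{\gamma\nu^2}{2q^2}+b+\frac{cq}2-\frac p2
 +(1-p)\ln\frac{\Phi(u)}{1-p}+p\ln\frac Tp\Big].
\end{equation}
Here $u=\nu/\sqrt q$, and
$T=\sqrt{p/q}\,\phi(u)\int_0^\infty e^{-bw-cw^2/2}dw$ is the second term in
the logarithm in (\ref{BWf}). The maximum is attained, by the boundary
comparison above. Since $m$ is $C^1$, the bracket is stationary at the
optimum in $p,q,b$. It is also stationary in $c$ if $pq<2$; otherwise
$c=0$.

The $p$-derivative of the bracket is $\ln[(1-p)T/(p\Phi(u))]$. Where this
vanishes, the sum of the last two terms touches its upper bound
$\ln(\Phi(u)+T)$. We may therefore substitute that bound without
changing the value or the gradient. Finally,
\[
 \frac{q\hat q}2-\frac{\kappa R^2}2+E
 =b+\frac{cq}2+\frac{\kappa R\nu}q-\frac{\kappa(1+\kappa)R^2}2,
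\]
and the last two terms have the stationary value $\gamma\nu^2/(2q^2)$ in
$R$. This identifies (\ref{G}) with (\ref{BWf}).

Next we justify the restriction to $s=t$. If $\kappa\ge0$ or $\nu=0$,
replace $s$ and $t$ by $\bar s$. This does not decrease $Q$, and by
concavity it does not decrease the rest of $F$.

So let $\kappa<0$ and $\nu\ne0$, and suppose that a maximizer in
(\ref{spectrum}) has $F\ge0$ and $s<t$. By (\ref{Jensen}) and $m\le\frac12$,
\begin{equation}\label{Lambda}
 0<2d^2-2Q\le\Lambda(\bar u),\qquad
 \Lambda(z)=-2z^2-4\ln[2-2\Phi(z)]=4\int_0^zM_1 .
\end{equation}
Thus $\nu>0$ and $0<v<u$. Put $\omega=(1-p)/p$, $r=\phi/\Phi$ and
$h(z)=\omega zr(z)-z^2+1+2Q$, with $Q$ fixed at its value at the
maximizer. Stationarity in $s$ and $t$ reads $h(v)=-2s^2g'(s^2)$ and
$h(u)=-2t^2g'(t^2)$. By (\ref{g}), $0\le h(v)/v^2\le h(u)/u^2$. As $r$
decreases, the consequences $h(v)\le h(u)$ and $h(v)/v\le h(u)/u$ give
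\[
 \omega\,r(u)\ge2\bar u,\qquad
 -2Q\ge1+uv\Big(1+\omega\,\frac{r(v)-r(u)}{u-v}\Big).
\]
The function $-(\ln r)'(z)=z+r(z)=M_1(-z)$ is increasing, and it is
convex by Sampford's inequality $r''>0$ \cite{Sampford}. Since
$r(\frac12)>\frac12$,
\[
 \frac{r(v)-r(u)}{r(u)\,(u-v)}\ge\frac{\ln r(v)-\ln r(u)}{u-v}
 \ge\bar u+r(\bar u)\ge\min(1,2\bar u).
\]
Combining these bounds with $uv=\bar u^2-d^2$ yields
\[
 2d^2-2Q\ge1+\bar u^2\min(2,1+4\bar u^2)
 \ge\min\big(1+2\bar u^2,\ \tfrac34+3\bar u^2\big)>0.15+2.57\,\bar u ,
\]
the last step because both discriminants are negative. But $\Lambda$ is
concave, with $\Lambda(\frac12)=1.431\ldots$ and
$\Lambda'(\frac12)=2.564\ldots$, so $\Lambda(\bar u)\le0.15+2.57\,\bar u$.
This contradicts (\ref{Lambda}) and proves (ii).

\medskip
We turn to (iii). At $(0,s_0)$ the function $V$ equals $1$ and has
positive $u$-derivative. As $|u|\to\infty$ it is at most $1+o(1)$,
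uniformly in $s$. So $V$ attains a maximum $V_*>1$. Define
\[
 L(u)=\frac{u^2}2+\ln\big(V_*-\Phi(u)\big),\qquad
 J(\theta)=\max_u\Big[\frac{\theta u^2}2-L(u)\Big],\quad
 \theta\le\max(\gamma,0).
\]
The maximum exists because $V_*>1$ and $\theta<1$. The inequality
$V\le V_*$ is equivalent to $\ln m(s)+\gamma s^2u^2/2-L(u)\le0$, with the
same cases of equality. Hence
\begin{equation}\label{psi}
 \psi(\rho)=g(\rho)+\tfrac12\ln\rho+J(\gamma\rho)\le0,
\end{equation}
with equality exactly when $\rho=s^2$ for a maximizer of $V$. We claim
that the maximizer in $J$ is unique, that $J$ is smooth, and that
\begin{equation}\label{J}
 \theta^2J''(\theta)<\tfrac12,\qquad\text{and}\qquad
 \theta^2J'(\theta)<\tfrac12\ \text{ if }\theta\le0 .
\end{equation}
By (\ref{g}) and the first inequality, $\psi$ is then strictly concave, so
$(u_*,s_*)$ is unique.

To verify the claim, put $\ell=-L'(u)=\phi(u)/(V_*-\Phi(u))-u$, so that
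$L''=1-\ell(u+\ell)$. At a critical point $\ell=-\theta u$. Since
$u+\ell>0$, this forces $u>0$, and
\[
 L''(u)-\theta=2\ell^2+P(\ell),\qquad P(\ell)=1+(u^{-1}-u)\ell-3\ell^2 .
\]
The polynomial $P$ is concave with $P(0)=1$. We show that $P(\ell)>0$.

If $\theta\le0$, then $0\le\ell<M_1(u)<M_1(0)<1$. The quantity
$uM_2(u)/M_1(u)$ is the mean of the density proportional to
$we^{-w-w^2/(2u^2)}$, so it increases with $u$. By (\ref{M}) its
derivative is $uP(M_1)/M_1^2$. Thus $P(M_1)\ge0$, and $P(\ell)>0$.

If $\theta>0$, then $\kappa>0$ and $-u/2\le\ell<0$. It follows that
\[
 \Phi(u)+2\phi(u)/u\ \ge\ V_*\ \ge\ V(1,s_0)\ \ge\
 \Phi(1)+\tfrac12e^{-1/2}>1.14 .
\]
The left side decreases in $u$ and is below $1.13$ at $u=\sqrt2$. Thus
$P(-u/2)=(2-u^2)/4>0$, and again $P(\ell)>0$.

Every critical point is therefore a non-degenerate maximum. So there is
only one, and it depends smoothly on $\theta$. Differentiating gives
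$\theta^2J'=\ell^2/2$ and $\theta^2J''=\ell^2/(2\ell^2+P(\ell))$, which
proves (\ref{J}).

The same bounds rule out unequal payoffs. By the equality case of
(\ref{Jensen}), $F=2\ln V_*$ at $(p_*,s_*,s_*,u_*,u_*)$. Conversely, at any
point with $F\ge2\ln V_*$, (\ref{Jensen}) gives $0<s,t<1$ and
\begin{equation}\label{star}
 \tfrac12\ln[m(s)m(t)]-\tfrac12D-L(\bar u)\ge0,\qquad
 D=d^2-Q=d^2-\gamma(\bar u\bar s+d\delta)^2-\mu(\bar u\delta+\bar sd)^2 .
\end{equation}
If $s=t$, then $D=-\gamma s^2\bar u^2+(1-\mu s^2)d^2$. So (\ref{star})
forces $d=0$ and $(\bar u,s)=(u_*,s_*)$, and then $p=p_*$. Suppose instead
that $s\ne t$.

For $\kappa\ge0$ we have $\mu\le-\gamma$, whence
$Q\le\gamma\,uv\,st\le\gamma\bar u^2\bar s^2$. By strict concavity of
$\ln m$, the left side of (\ref{star}) is less than $\psi(\bar s^2)\le0$, a
contradiction.

For $\kappa<0$ put $\lambda=-\gamma$, so that $0<\mu<\lambda$. Minimizing the
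quadratic $D$ over $d$ gives $D\ge\bar u^2/\tau$, where
\[
 \tau=\frac{1-\mu st+(\lambda-\mu)\delta^2}
           {\lambda st(1-\mu st)+(\lambda-\mu)\delta^2}
 =\frac1{\lambda\rho}+\frac\eta\rho,\qquad
 \eta=\frac{(1-\mu/\lambda)\,\delta^2}{1-\mu st},\qquad\rho=st+\eta .
\]
Since $0<\eta\le2\delta^2$, we have $\rho\le(s^2+t^2)/2$, and (\ref{g}) gives
\begin{equation}\label{loss}
 \tfrac12\ln[m(s)m(t)]\le g(\rho)+\tfrac12\ln(\rho-\eta)
 \le\ln m(\sqrt\rho)-\frac\eta{2\rho}.
\end{equation}
By (\ref{J}), the function $\tau\mapsto J(-1/\tau)$ has slope less than
$\frac12$. Hence
\[
 -\tfrac12D-L(\bar u)\le J(-1/\tau)<J(\gamma\rho)+\frac\eta{2\rho}.
\]
Adding the two, the left side of (\ref{star}) is less than
$\psi(\rho)\le0$, again a contradiction. So $F$ has exactly one maximizer.

Finally we reduce (\ref{count}) to a compact set. The terms with $p\le p_0$
total at most $N^{O(1)}\sum_{k\le p_0N}\binom Nk^2$, whose rate is below
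$2\ln V_*$ for small $p_0$. The last exponential in (\ref{count}) is at
most its own fourth root, and
$\E[(1+\alpha^2+\beta^2)e^{(\alpha^2+\beta^2)/8}]$ is finite. So the region
$p(u^2+v^2)\ge12$ contributes at most $N^{O(1)}4^Ne^{-3N/2}=o(1)$. What is
left is bounded. There, by upper semicontinuity, $F$ stays a fixed
distance below $2\ln V_*$ outside any neighbourhood of its maximizer.
This completes the proof of the theorem.\hfill$\square$

\medskip
The known values follow from (\ref{V}). At $\kappa=0$ we have $s_*=s_0$,
and $\partial_uV=e^{-u^2/2}[(2\pi)^{-1/2}-u/2]$ gives $u_*=\sqrt{2/\pi}$.
The entropy is $2\ln[\Phi(\sqrt{2/\pi})+\frac12e^{-1/\pi}]\approx0.2816$,
with $p_*\approx0.316$, as found in \cite{MB}. At $\kappa=1$, numerical
maximization gives $u_*\approx1.01$, $s_*\approx0.815$ and the entropy
$0.362$ reported in \cite{BW}. By Markov's inequality, $2\ln V_*$ is also
an upper bound for the entropy of a typical game.

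At $\kappa=-1$ the proof of (i) goes through with $\gamma=-\infty$, both
sides being $-\infty$ unless $\nu_x=-\nu_y$. To locate the points with
$F\ge0$, use (\ref{star}) with $V_*=1$. Then $L'=-M_1$, so $L$ is convex
and $L(\bar u)\ge-\ln2-s_0\bar u$. For $s\ne t$, take $\mu=\frac12$ and let
$\lambda\to\infty$, so that $\tau=\eta/\rho$. By (\ref{loss}) the left side
of (\ref{star}) is at most $-(1-s_0^2)\tau/2<0$. For $s=t$, (\ref{star})
forces $\bar u=d=0$ and $s=s_0$. Small supports are negligible because
now $\Phi(u)\Phi(v)\le\frac12$. We recover zero entropy, $\nu_*=0$,
$p_*=\frac12$ and $q_*=\pi$ \cite{BE}. See \cite{CM} for finer results on
the value of such games.

The condition in (ii) reflects a real breaking of symmetry. Fix $\nu>0$
and let $\lambda=-\gamma\to\infty$. For $s=t$ put $z=s\sqrt p$. Using
$m(s)\le s$, with constants depending only on $\nu$,
\[
 F+2\ln2\le2p\ln(2es/p)+2\nu z-\lambda\nu^2z^4
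 \le Cz^{2/3}-\lambda\nu^2z^4\le C'\lambda^{-1/5}.
\]
At $p=\lambda^{-1/4}$, $s=\frac12$, $t=\lambda^{-1/2}$, however, $F+2\ln2$
equals $\ln[2\Phi(\nu\sqrt p/2)]+O(p\ln\lambda)$, which is positive and of
order $\lambda^{-1/8}$. So for $\kappa$ near $-1$ the exponentially rare NE
with both payoffs near $\nu$ have predominantly unequal self-overlaps,
and (\ref{BWf}) must be replaced by (\ref{spectrum}).

In conclusion, the annealed entropy of NE in Gaussian bimatrix games
follows from the single counting formula (\ref{count}), and its peak is
the unique maximum of the two-variable function (\ref{V}). As in
\cite{BW}, the dominant payoff, self-overlap and support size are
annealed quantities: they describe a randomly chosen NE when each game
is weighted by its number of equilibria. We do not determine the
quenched values, which the replica calculation of \cite{Berg} predicts
to be slightly different, and we have not revisited the separate count
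of pure-strategy equilibria in \cite{BW}.

\end{document}
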